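# The Worst Local Minimizers of a Free-Time Sweeping Process for Large Fleets of Marine Surface Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the free-time problem of gathering $n$ nonoverlapping disks at a target by a controlled sweeping process whose control set is a neighborhood of zero. For disks of unit diameter and all sufficiently large $n$, we find the largest sum of squared terminal distances at a local minimizer. For odd $n$ it equals $F(n)=(n^2-1)(n^2+9)/(48n)$, and only a two-row formation attains it. For even $n$ it equals $F(n-7)+O(1)$. For arbitrary diameters at most one we prove the upper bound $n^3/48+O(n^{5/2})$. First-order stationarity of the terminal configuration allows the value $n(n^2-1)/12$. Thus stronger necessary conditions for local optimality can improve this worst case by an asymptotic factor of four, and by no more.

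## I. Introduction and Problem Formulation

Moreau's *sweeping process* [14] is the differential inclusion $\dot x(t)\in-N(x(t);C)$, where the normal cone keeps the state in the set $C$. Its perturbed versions over sets of nonoverlapping disks serve as models of crowds [13] and of fleets of vessels [11].

Cao, Khalil, Mordukhovich, Nguyen, Nguyen, and Pereira [3] obtained first-order necessary conditions for discrete approximations of free-time sweeping control problems over polyhedra. They used them to steer two vessels toward a common target, and proposed many vessels as a subject for further study. Necessary conditions in continuous time were later derived in [6] for polyhedra and in [4] for prox-regular sets; see also [2]. All these conditions concern local minimizers. We ask how much the worst-case cost can be reduced by strengthening them.

Let the vessels be disks with centers $x_i\in\mathbb R^2$ and radii $R_i$, and place the target at the origin. Put
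$$A:=\{x\in\mathbb R^{2n}\mid |x_i-x_j|\ge R_i+R_j\text{ for }i\ne j\},\qquad \Phi(x):=\sum_{i=1}^n|x_i|^2 .$$
Problem $(P)$ is to minimize $J[x,u,T]:=\frac12\Phi(x(T))$ over final times $T\ge0$ and measurable controls, subject to
$$\dot x(t)\in-N(x(t);A)+u(t),\quad u(t)\in U\ \text{ a.e. on }[0,T],\qquad x(0)=x^0\in A .$$
The cone $N(x;A)$ is generated by the negative gradients of the active constraints [13]. The cost and the set $A$ come from the vehicle model of [3]. That paper goes on to replace $A$ by a polyhedron and fixes the headings of the vessels. We keep $A$ and leave the headings free.

**Definition 1.1** ([3]). A feasible triple $(\bar x,\bar u,\bar T)$ is a *local minimizer* of $(P)$ if, for some $\varepsilon>0$, no feasible triple with
$$\int_0^{\bar T}\big(|\dot x-\dot{\bar x}|^2+|u-\bar u|^2\big)dt+(T-\bar T)^2<\varepsilon$$
has a smaller cost. Here $\dot x$ and $u$ are extended by zero beyond $T$.

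Since the time is free, $(P)$ reduces to minimizing $\Phi$ over $A$. For equal disks this is the penny-packing problem of Graham and Sloane [10], studied further by Chow [5]. Those papers address the global minimum, which has order $n^2$. The closest work on local minima known to us is by Ayala Hoffmann and Henry Vilaxa [1]. They develop contact balance, a Hessian, an obstruction from leaves of the contact graph, and criteria for local minimality, and they solve the global problem for five and six disks. Sparse jammed packings, which go back to Böröczky, are constructed in a box in [12] and with periodic boundary conditions in [8].

Our subject is the exact value and shape of the *worst* local minimum. The approach rests on one observation: at a local minimizer, a group of disks lying on one side of the target is infinitesimally rigid when its neighbors are held fixed. This forces two disks per unit length along the fleet. An argument descending through the scales then shows that, for equal disks, every nearly worst formation is an exact two-row strip with a bounded number of additional disks.

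Section II lists the assumptions, and Section III prepares the tools. The main theorems are stated in Section IV. Section V proves the upper estimates and the structure theorem. Section VI constructs the worst formations and explains the number seven. Section VII mentions what remains open.

## II. Standing Assumptions

We assume throughout that $n\ge2$ and:

**(H1)** The set $U\subset\mathbb R^{2n}$ is compact and convex, and $0\in\operatorname{int}U$.

**(H2)** $0<R_i\le1/2$ for all $i$.

Assumption (H2) only fixes the unit of length. Where indicated, we also impose:

**(H3)** $R_i=1/2$ for all $i$.

The *contact graph* $G$ of $x\in A$ joins $i$ and $j$ when $|x_i-x_j|=R_i+R_j$. Its edges, called *contacts*, have length at most one. A *geodesic* is a shortest path in $G$, and $B_r(p)$ is the ball of radius $r$ in the graph metric. For a set $S$ of disks, $\partial S$ denotes the disks outside $S$ that touch a disk of $S$. The norm, abscissa, and height of a disk are those of its center. We write $\mathbf e:=(1,0)$, and $z^\perp$ is $z$ turned by a right angle.

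## III. Tools of Variational Analysis and Rigidity

A *stress* of $x\in A$ is a family of numbers $\lambda_{ij}=\lambda_{ji}\ge0$, supported on the contacts, such that
$$x_i=\sum_j\lambda_{ij}(x_i-x_j),\qquad i=1,\dots,n. \tag{1}$$
A *flex* is a vector $v\in\mathbb R^{2n}$ with $\langle x_i-x_j,v_i-v_j\rangle=0$ on all contacts. A configuration is *infinitesimally rigid* if its only flexes are the rigid motions $v_i=\omega x_i^\perp+b$. Given a stress and a set $S$ of disks, put
$$Q_S(v):=\sum_{\text{contacts }ij\text{ meeting }S}\lambda_{ij}|v_i-v_j|^2-\sum_{i\in S}|v_i|^2,$$
and write $Q$ when $S$ contains all the disks. We call $x$

- *balanced* if it has a stress, that is, if $-x\in N(x;A)$;
- *semistable* if for each flex $v$, including $v=0$, it has a stress with $Q(v)\le0$;
- *stable* if it is a local minimizer of $\Phi$ on $A$.

**Proposition 3.1.** *Every point of $A$ is the terminal configuration of a feasible triple. A feasible triple is a local minimizer of $(P)$ if and only if its terminal configuration is stable.*

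*Proof.* By (H1), a polygonal path in $A$ run at a small fixed speed is a trajectory with $u=\dot x$. The $n$-tuples of distinct points of the plane form a connected open set, so a polygonal path in that set joins $x^0$ to any $y\in A$. We stay in $A$ if we dilate $x^0$ by a large factor, follow the dilated path, and contract to $y$.

If $\eta:=|y-\bar x(\bar T)|$ is small, the same construction, with a segment and a factor $1+O(\eta)$, leads from $\bar x(\bar T)$ to $y$ in time $O(\eta)$. This motion can be appended to $\bar x$. Hence local minimizers end at stable configurations.

Conversely, along any trajectory $\dot x$ is a.e. orthogonal to the active gradients, so $|\dot x|\le|u|$. The competitors in Definition 1.1 therefore end within $O(\sqrt\varepsilon)$ of $\bar x(\bar T)$. ∎

The next proposition is standard in nonlinear programming and tensegrity theory; cf. [1], [7], [15].

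**Proposition 3.2.** *Stable configurations are semistable. An infinitesimally rigid configuration with a stress that is positive on every contact is stable.*

*Proof.* Let $x$ be stable and $v$ a flex. Changing the sign of $v$, assume $\langle x,v\rangle\le0$. Suppose that
$$2\langle x_i-x_j,w_i-w_j\rangle\ge-|v_i-v_j|^2\quad\text{on all contacts}.$$
For $\eta>0$ the point $x+tv+t^2(w+\eta x)$ belongs to $A$ when $t>0$ is small. Expanding $\Phi$ and letting $\eta\downarrow0$ gives $2\langle x,w\rangle\ge-|v|^2$. Linear programming duality now yields a stress with $Q(v)\le0$.

For the second claim, suppose that $y^k\to x$ in $A$ and $\Phi(y^k)<\Phi(x)$. By (1), $x$ has centroid zero. Translate $y^k$ to have centroid zero and rotate it to be nearest to $x$; this does not increase $\Phi$. A limit point $v$ of $(y^k-x)/|y^k-x|$ is then orthogonal to all rigid motions. It satisfies $\langle x_i-x_j,v_i-v_j\rangle\ge0$ on the contacts, while
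$$\sum\lambda_{ij}\langle x_i-x_j,v_i-v_j\rangle=\langle x,v\rangle\le0 .$$
So $v$ is a flex, a contradiction. ∎

Summing (1) over a set $S$ gives
$$\sum_{i\in S}x_i=\sum_{i\in S,\ j\notin S}\lambda_{ij}(x_i-x_j). \tag{2}$$
Thus every component of $G$, and every component of the graph of positively stressed contacts, has centroid zero.

Call $S$ *one-sided* if there is a unit vector $\nu$ such that $f_i:=\langle x_i,\nu\rangle>0$ on $S\cup\partial S$.

**Lemma 3.3.** *Let $x$ be semistable and $S$ one-sided.*

*(a) The centers of $S$ lie in the convex cone generated by the centers of $\partial S$.*

*(b) Every flex vanishing outside $S$ is zero. In particular, at least $2|S|$ contacts meet $S$.*

*Proof.* For any stress, each disk of $S$ is joined to $\partial S$ by positively stressed contacts, since no nonempty subset of $S$ has centroid zero. Put $\tau_i:=\langle x_i,\nu^\perp\rangle/f_i$. By (1), $\sum_j\lambda_{ij}f_if_j(\tau_i-\tau_j)=0$ on $S$. The maximum principle gives (a).

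For (b) we use the discrete ground state representation, familiar from spectral theory (see, e.g., [9]). Start from
$$|v_i-v_j|^2=f_if_j\Big|\frac{v_i}{f_i}-\frac{v_j}{f_j}\Big|^2+(f_i-f_j)\Big(\frac{|v_i|^2}{f_i}-\frac{|v_j|^2}{f_j}\Big).$$
Multiplying by $\lambda_{ij}$, summing, and using (1), we get for every $v$
$$Q_S(v)=\sum_{ij\text{ meeting }S}\lambda_{ij}f_if_j\Big|\frac{v_i}{f_i}-\frac{v_j}{f_j}\Big|^2-\sum_{i\in S,\ j\in\partial S}\lambda_{ij}(f_i-f_j)\frac{|v_j|^2}{f_j}. \tag{3}$$
If a flex $v$ vanishes outside $S$, then $Q(v)=Q_S(v)$ and the last sum is zero. Choose a stress with $Q(v)\le0$. Then $v_i/f_i$ is constant along the positively stressed contacts meeting $S$, and hence $v=0$. ∎

**Lemma 3.4.** *Let $x$ be semistable and $r\ge1$ an integer. If $p$ is the midpoint of a geodesic of length $2r$ and $|x_p|>r$, then $|B_r(p)|\ge4r-3$.*

*Proof.* This is clear if the graph spheres of radii $1,\dots,r$ about $p$ all have at least four disks. Otherwise let $k\in\{1,\dots,r\}$ be the largest radius of a sphere with at most three. It suffices to prove that $|B_k(p)|\ge4k-3$.

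The set $B_{k-1}(p)$ is one-sided. A flex of the subconfiguration $B_k(p)$ that vanishes on its outer sphere extends by zero to a flex of $x$, so it is zero by Lemma 3.3(b). Hence the flexes of $B_k(p)$ form a space of dimension at most six.

The ball $B_k(p)$ contains a geodesic of length $2k$. Split the ball into layers by graph distance, within the ball, from one end of this geodesic. If one of the layers $1,\dots,2k-1$ is a single disk, then rotating all later layers about it is a flex. Along the geodesic, the angular velocity of this flex jumps only at that disk. These flexes and the three rigid motions are therefore independent, so there are at most three such layers. Thus $|B_k(p)|\ge2+2(2k-1)-3$. ∎

Finally, let $(s,h)$ stand for the point $(s/2,\,h\sqrt3/2)$ in some Cartesian frame. A *double file* of $N$ disks of unit diameter consists of
$$z_s=(s,\ s\bmod2),\qquad s=0,\dots,N-1.$$
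Equivalently, it is a sequence of nonoverlapping disks of unit diameter in which any two disks at most two places apart touch. It is infinitesimally rigid, being a chain of triangles. Its second moment about its centroid is
$$F(N):=\frac{N^3-N}{48}+\frac{3\lfloor N^2/4\rfloor}{4N}.$$

Let the target have coordinates $(\beta,\alpha)$. Denote the stresses on $z_sz_{s+1}$ and $z_sz_{s+2}$ by $d_s$ and $g_s$, with value zero for nonexistent contacts. At a disk that has no contacts outside the file, (1) reads
$$d_{s-1}+d_s=\begin{cases}\alpha,&s\text{ even},\\1-\alpha,&s\text{ odd},\end{cases}\qquad 2(g_s-g_{s-2})=\beta-s+d_{s-1}-d_s. \tag{4}$$
Starting from $z_0$, and for as long as (4) applies, we obtain
$$d_{2j-1}=j\delta,\qquad d_{2j}=\alpha-j\delta,\qquad\text{where }\delta:=1-2\alpha. \tag{5}$$

## IV. Sharp Bounds for Local Minimizers

**Theorem 4.1.** *Under (H2) the following hold.*

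1. *Every balanced configuration satisfies $\Phi\le n(n^2-1)/12$. A centered straight row of touching disks of unit diameter is balanced and gives equality.*
2. *Every semistable configuration satisfies $\Phi\le n^3/48+C_0n^{5/2}$, where $C_0$ is an absolute constant.*

**Theorem 4.2.** *Assume (H3). For each $K>0$ there is $C$ such that, for $n\ge C$, every semistable configuration with $\Phi\ge n^3/48-Kn^2$ consists of a double file and $\kappa\le C$ additional disks of norm at most $C$. Consequently $\Phi=F(n-\kappa)+O_K(1)$.*

Under (H3), let $W(n)$ be the supremum of $2J$ over the local minimizers of $(P)$. By Proposition 3.1, it does not depend on $x^0$ or on the set $U$ satisfying (H1).

**Theorem 4.3.** *Assume (H1) and (H3), and let $n$ be sufficiently large.*

1. *If $n$ is odd, then*
$$W(n)=F(n)=\frac{(n^2-1)(n^2+9)}{48n}.$$
*The local minimizers with this value are exactly the feasible triples ending at a double file with centroid zero.*
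2. *If $n$ is even, then $W(n)=F(n-7)+O(1)$.*

To compare with [3], note that (1) is the first-order endpoint condition with unit cost multiplier and zero adjoint vector. The polyhedron used there, with its constants scaled to Euclidean distance, is
$$\{x\mid\langle x_{j+1}-x_j,\nu\rangle\ge1,\ j=1,\dots,n-1\},\qquad\nu=(1,1)/\sqrt2 .$$
On this set $|x_i-x_j|\ge|i-j|$, so $\Phi$ is minimized by the straight row. Thus the best configuration of the polyhedral model is a worst balanced configuration of $A$. Semistability, a second-order condition, lowers the worst value from about $n^3/12$ to about $n^3/48$. By Theorem 4.3, no necessary condition for local optimality, of any order, can lower this constant further.

## V. Proofs of the Upper Estimates

### A. Proof of Theorem 4.1

For points $y_1,\dots,y_N$ with centroid $\bar y$, let
$$V(y):=\sum_i|y_i-\bar y|^2=\frac1N\sum_{i<j}|y_i-y_j|^2.$$
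Suppose that they have diameter $\Delta$ and are the vertices of a connected graph with edges of length at most $\ell$. Number them so that every initial segment is connected. The distances from the $k$th point to the earlier ones, in increasing order, are then at most $\ell,2\ell,\dots,(k-1)\ell$. Hence
$$V(y)\le\frac1N\sum_{t=1}^{N-1}(N-t)\min\{t\ell,\Delta\}^2\le\frac{\ell^2N(N^2-1)}{12}. \tag{6}$$
Applying (6) to the components of $G$ gives the first bound. The straight row is balanced by the stress $j(n-j)/2$ on its $j$th contact.

Now let $x$ be semistable, put $r:=\lceil\sqrt n\rceil$, and fix a component with $N$ disks. Let $Z_0$ consist of its disks of norm at most $r$, or of any one of its disks if there are none. As long as some disk of the component is at graph distance at least $3r+1$ from $Z_{k-1}$, take a shortest path from $Z_{k-1}$ to it. Let $q_k\in Z_{k-1}$ be its first disk, let $p_k$ be the disk reached after $2r+1$ steps, and put $Z_k:=Z_{k-1}\cup\{p_k\}$. The balls $B_r(p_k)$ are disjoint and miss $Z_0$. By Lemma 3.4, each has at least $4r-3$ disks.

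Assign points $y_i$ to the disks of the component as follows.

- Send all of $Z_0$ to one of its centers, and set $y_{p_k}:=y_{q_k}+x_{p_k}-x_{q_k}$.
- Use $4r-4$ other disks of $B_r(p_k)$ to divide $[y_{q_k},y_{p_k}]$ into equal parts.
- Send each remaining disk to the point assigned to a graph-nearest member of the final set $Z_k$.

Then $|y_i-x_i|\le2r$ on the final set $Z_k$, and $|y_i-x_i|\le6r$ for all $i$. The points $y_i$ form a connected graph with
$$\ell=\frac{2r+1}{4r-3}=\frac12+O(n^{-1/2}).$$
Since $\sqrt V$ is a seminorm and the component has centroid zero, it contributes to $\Phi$ at most
$$\big(\sqrt{V(y)}+6r\sqrt N\big)^2\le N^3/48+O(Nn^{3/2}). \tag{7}$$
Summing over the components completes the proof. ∎

### B. Proof of Theorem 4.2

Take any sequence of semistable configurations with $n\to\infty$ and $\Phi\ge n^3/48-Kn^2$. It suffices to prove the structural conclusion, with some fixed $C$, along a subsequence. We pass to subsequences freely.

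**Step 1: the fleet is close to a segment.** By (7), one component has $n-o(n)$ disks. By (6), its points $y_i$ have diameter at least $n/2-o(n)$. A simple path joining a farthest pair has at most $n$ steps of length at most $1/2+o(1)$. So it contains $n-o(n)$ points, and its $k$th point is within $o(n)$ of the point at distance $k/2$ along the chord. All other $y_i$ are within $o(n)$ of this path. The small components are within $o(n)$ of the origin.

Since the centroid is zero, after a rotation we obtain:

$(*)$ All centers are within $o(n)$ of $[-n/4,n/4]\times\{0\}$. Uniformly over intervals $I\subset[-n/4,n/4]$, the number of abscissae in $I$ is $2|I|+o(n)$.

Let $a_+$ and $a_-$ be disks of largest norm to the right and to the left of the vertical axis. They belong to the large component, and $x_{a_\pm}=\pm(n/4)\mathbf e+o(n)$.

**Step 2: two disjoint paths join the ends.** Suppose that a disk $c$, with abscissa $\xi$, separates $a_-$ from $a_+$. Let $H_\pm$ be the components of $G-c$ containing $a_\pm$. Let $\Delta_\pm$ be the difference between the extreme abscissae of $H_\pm\cup\{c\}$.

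A geodesic between the two extreme disks stays in $H_\pm\cup\{c\}$. With $r=\lceil\sqrt n\rceil$, mark every $(2r+1)$th disk on it, keeping at least $r$ steps from its ends. At least $\Delta_\pm/(2r+1)-O(1)$ marked disks have abscissae farther than $r$ from both $0$ and $\xi$. Their balls $B_r$ are disjoint subsets of $H_\pm$. Lemma 3.4 gives
$$|H_\pm|\ge2\Delta_\pm-o(n)\ge n/2\mp2\xi-o(n).$$
As $|H_+|+|H_-|\le n$, these are equalities up to $o(n)$. So the abscissae of $H_+$ are at least $\xi-o(n)$, those of $H_-$ are at most $\xi+o(n)$, and only $o(n)$ disks lie in neither set.

If $\xi/n$ has a nonzero limit, then one of $H_\pm$ is one-sided. Rotating it about $c$ contradicts Lemma 3.3(b).

If $\xi=o(n)$, then $x_c=o(n)$ and
$$a:=\sum_{i\in H_+}(x_i-x_c)=\frac{n^2}{16}\mathbf e+o(n^2).$$
Let $v_i:=(x_i-x_c)^\perp$ on $H_+$ and $v_i:=0$ elsewhere. This is a flex, and (1) gives $\sum\lambda_{ij}|v_i-v_j|^2=\sum_{H_+}\langle x_i,x_i-x_c\rangle$. Subtracting the mean $\bar v$, we find for every stress that
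$$Q(v-\bar v)=\langle x_c,a\rangle+|a|^2/n>0,$$
again a contradiction. By Menger's theorem, two internally disjoint paths $P_1,P_2$ lead from $a_-$ to $a_+$.

**Step 3: a small excess of disks forces separated norms.** Let now $r\to\infty$ be any sequence with $r<\min|x_{a_\pm}|$, and put $D:=\{z\mid|z|\le r\}$. Suppose that

(i) $D$ contains at most $4r+o(r)$ centers;

(ii) all centers outside $D$ have polar angle $o(1)$ or $\pi+o(1)$.

We claim that two disks on the same side of the vertical axis, with norms in $[r/3,\,1.005r]$, have norms differing by at least $0.4$.

By (ii), each $P_j$ has a subpath $P_j'$ in $D$ from $-r\mathbf e+o(r)$ to $r\mathbf e+o(r)$. By (i), each subpath has $2r+o(r)$ disks, and $D$ contains only $o(r)$ other centers. Hence the subpaths have heights $o(r)$. For a small fixed $\varepsilon>0$, only $o(r)$ of their steps differ from $\mathbf e$ by more than $\varepsilon$.

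Any other disk in $D$ is joined by $o(r)$ contacts to a subpath or to a disk outside $D$, unless it lies in a component of $o(r)$ disks with centroid zero. So all heights in $D$ are $o(r)$, and (ii) extends to all disks of norm at least $r/5$.

Consider the right side, and let $t\in[r/4,\,0.99r]$. Between the abscissae $t$ and $1.001t$ there is a vertical slab of width $30$ in which every disk belongs to $P_1'\cup P_2'$ and has both its steps within $\varepsilon$ of $\mathbf e$. Each subpath crosses this slab exactly once. Let $S$ consist of the disks in the slab at distance more than one from its sides. It is one-sided, and $|S|>12$.

At most $|S|+2$ contacts within the individual subpaths meet $S$, and at most eight disks of $S$ touch disks outside $S$. If each disk of $S$ touched at most one disk of the other subpath, the number of contacts meeting $S$ would be at most
$$|S|+2+\tfrac12(|S|+8)<2|S|,$$
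contrary to Lemma 3.3(b). So some $c\in S$ touches two disks $p,p'$ of the other subpath. For small $\varepsilon$ they are consecutive, since otherwise $c$ would overlap a disk between them. If $p'$ is the later one, then
$$x_{p'}-x_c=(1/2,\pm\sqrt3/2)+O(\varepsilon).$$

Let $S'$ consist of all disks with abscissa greater than that of $p'$. Measured from $c$, their abscissae are at least $1-O(\varepsilon)$. Those of all remaining disks except $c,p'$ are at most $-1/2+O(\varepsilon)$. Thus $\partial S'\subset\{c,p'\}$. By Lemma 3.3(a), $S'$ lies in a sector with vertex at the origin and opening at most
$$\big(\sqrt3/2+O(\varepsilon)+o(1)\big)/t\le0.88/t .$$
Two centers $z,z'$ on the right with norms in $[1.002t,\,1.02t]$ belong to $S'$. Therefore
$$1\le|z-z'|^2\le(|z|-|z'|)^2+(1.02\cdot0.88)^2,$$
and their norms differ by more than $0.4$. The estimates are uniform in $t$, and the left side is symmetric. This proves the claim.

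**Step 4: outside a bounded region the fleet forms two double files.** Let $\rho\ge10$ be the least number such that any two disks on the same side, with norms greater than $\rho$, have norms differing by at least $0.4$. We count the vertical axis with the right side. By $(*)$, Step 3 applies with $r=\min|x_{a_\pm}|-1$ and gives $\rho\le n/12+o(n)$.

List the centers on the right with norm greater than $\rho$ as $z_0,z_1,\dots$, by decreasing norm. Two of these disks can touch only if their indices differ by at most two. Suppose that $|z_k|>\rho+1$ and that $z_0,\dots,z_k$ have abscissae greater than one. This set is one-sided, and all its neighbors are in the list. At most $2(k+1)$ contacts can meet it. By Lemma 3.3(b), all of them are present, so $z_0,\dots,z_{k+2}$ is a double file.

This applies to $k=0$ and then to $k=1$. Equations (4) at $z_0,z_1$ give $0\le\alpha\le1$, so the line through the origin parallel to the file runs between its rows. Its direction is $\mathbf e_+=\mathbf e+o(1)$. Any listed disk of the file is within distance one of this line and has norm greater than $10$, so its abscissa exceeds one.

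By induction, all disks on the right with norm greater than $\rho+1$ belong to one double file, the *right arm*. On it $\langle z_s,\mathbf e_+\rangle=L_+-s/2$ for some $L_+$. Define the left arm, $\mathbf e_-$, and $L_-$ in the same way.

Put $r:=\rho+1$, and let $M$ be the number of centers of norm at most $r$. Counting the disks, using the zero centroid, and summing squared norms give
$$\begin{aligned}n-M&=2(L_++L_-)-4r+O(1),\\ |L_+^2-L_-^2|&\le Mr+O(n),\\ \Phi&\le\tfrac23(L_+^3+L_-^3)+Mr^2+O(n^2).\end{aligned}\tag{8}$$

Suppose that $\rho\to\infty$. Condition (ii) of Step 3 holds for this $r$. If $r/n$ stays away from zero, then (i) follows from $(*)$. If $r=o(n)$, then $M=o(n)$ by $(*)$, and (8) gives $L_+-L_-=o(r)$ and
$$n^3/48-Kn^2\le\Phi\le(n-M+4r)^3/48+o(n^2r).$$
Hence $M\le4r+o(r)$, which is again (i). Step 3 now shows that $r/3<\rho$ has the property defining $\rho$, a contradiction.

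Therefore $\rho=O(1)$. It follows that $M=O(1)$ and, by (8), that $L_\pm=n/4+O(1)$.

**Step 5: both rows continue through the center.** Let the *core* $Y$ consist of the $M$ disks of norm at most $\rho+1$. Let $S_\pm$ be the remaining disks of the two arms. Each $\partial S_\pm$ is a pair of touching disks of $Y$.

Equations (4) and (5) determine the stresses on the contacts meeting $S_\pm$. Since these are nonnegative, each arm satisfies
$$0\le\delta\le(2+o(1))/n. \tag{9}$$
Moreover, $0\le d_s\le1$, and $g_s=n^2/32+O(n)$ at bounded distance from the origin.

We may assume that $M$ is constant and that the core converges. The configurations then converge locally to an infinite packing $X$. By (9), the rows of its arms are horizontal, at heights $\pm\sqrt3/4$.

Choose any stresses along the sequence. Taking the scalar product of (1) with $x_i$ and summing over $Y$ shows that all stresses within $Y$ are $O(n^2)$. Any limit point $\mu$ of $\lambda/n^2$ is nonnegative, equals $1/32$ on the row contacts of the arms, and satisfies
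$$\sum_j\mu_{ij}(X_i-X_j)=0\quad\text{for all }i.$$

No disk above the height $\sqrt3/4$ carries a positive $\mu_{ij}$. Indeed, there are finitely many such disks, and the equation would fail at the rightmost of the highest ones carrying stress. At a disk of height $\sqrt3/4$, only horizontal contacts can therefore carry stress. The value $1/32$ passes from each such contact to the next, so the upper row continues through the whole core. The same holds for the lower row.

Thus $X$ contains a double file that is infinite in both directions. We call the corresponding disks of $x$ the *spine*. Consecutive disks in each of its rows touch. Since the stresses were arbitrary, these row contacts within $Y$ carry $(1/32+o(1))n^2$ for every stress.

All other disks of $X$ have heights at least $3\sqrt3/4$ in absolute value. So for large $n$ the sets $E_+$ and $E_-$ of disks above and below the spine are one-sided, with $\nu=(0,\pm1)$. It remains to rule out small gaps between the two rows of the spine.

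**Step 6: the spine is an exact double file.** We first show that $x$ is infinitesimally rigid. Let $v$ be a flex. After subtracting a rigid motion, assume that $v=0$ on the left arm. On the right arm $v_i=\omega x_i^\perp+b$.

If $v$ vanishes on the spine disks of $Y$, it vanishes on the whole spine, and then on $E_\pm$ by Lemma 3.3(b). Otherwise normalize $v$ so that $\max|v_i|=1$ over the spine disks of $Y$. Then $\omega,b=O(1)$, and some row contact in $Y$ has $|v_i-v_j|\ge1/M$.

Put $Z:=\sum_{S_+}x_i$, so that $|Z|=(1/16+o(1))n^2$. For a large constant $\Lambda$, consider the flex
$$w_i:=v_i-b-\Lambda\omega Z^\perp/|Z|,$$
which differs from $v$ by a bounded translation. We estimate $Q(w)$ for an arbitrary stress.

By (1),
$$Q_{S_+}(x)=-\sum_{i\in S_+,\ j\notin S_+}\lambda_{ij}\langle x_i-x_j,x_j\rangle=O(n^2).$$
Hence, if $\Lambda$ is fixed large enough and $n$ is large,
$$Q_{S_+}(w)=\omega^2\big(Q_{S_+}(x)+2\Lambda|Z|-\Lambda^2|S_+|\big)\ge0.$$
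On the left arm $w$ is a bounded constant, so $Q_{S_-}(w)\ge-O(n)$.

Apply (3) to $E_\pm$. In its last sum $f_i>f_j$ on every contact, $f_j\to\sqrt3/4$, and $w_j=O(1)$. By (2), $\sum\lambda_{ij}(f_i-f_j)=\sum_{E_\pm}f_i=O(1)$. So $Q_{E_\pm}(w)\ge-O(1)$.

The remaining terms of $Q(w)$ come from the spine disks of $Y$ and the contacts among them. They contribute at least $(1/32-o(1))n^2/M^2$. Thus $Q(w)>0$ for every stress, contrary to semistability. This proves that $x$ is infinitesimally rigid.

The core is infinitesimally rigid too, since each of its flexes extends by rigid motions along the arms. There are finitely many graphs on $M$ vertices. For each of them, once the position of one edge is fixed, the infinitesimally rigid realizations with unit edges are isolated points of a real algebraic set. Such a set has finitely many connected components [16].

Hence the distance matrix of the core takes finitely many values, and it eventually equals its limit. So no contact of the spine is missing, and the spine is a double file. Its centroid is $O(1/n)$ and the additional disks are bounded, which gives $\Phi=F(n-\kappa)+O(1)$. ∎

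## VI. Worst Formations in the Marine Surface Vehicle Model

We now prove Theorem 4.3. By Proposition 3.1, it suffices to work with stable configurations.

### A. Odd fleets

For the centered double file with $n=2m+1$ we have $(\beta,\alpha)=(m,m/n)$. Equations (4) are solved by
$$d_{2j-1}=\frac jn,\qquad d_{2j}=\frac{m-j}{n},$$
$$g_{2j-1}=\frac{(m+1)j(m-j)}{n},\qquad g_{2j}=\frac{m(j+1)(m-j)}{n}.$$
These numbers are positive on all contacts, so the file is stable by Proposition 3.2.

Conversely, Theorem 4.2 applies to every stable configuration with $\Phi\ge F(n)$. Since $F(n)-F(n-1)\sim n^2/16$, it gives $\kappa=0$ for large $n$. This proves the first assertion.

### B. Even fleets need seven additional disks

Let $n$ be large and even, and let $x$ be stable with $\Phi\ge F(n-7)$. Theorem 4.2 applies with $K=1$. We show that $\kappa\ge7$, which gives $W(n)\le F(n-7)+O(1)$.

At either end of the file we have $z_0=z_2+\nu$ and $z_1=z_3+\nu$, where $\nu$ is the outward unit vector along the rows. Move these two disks by turning $\nu$ through a small angle $\theta>0$ toward the row of $z_1$. The contact $z_1z_2$ opens and all others persist. The change of $\Phi$ is
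$$\sqrt3\,\delta\sin\theta-2\langle z_2+z_3,\nu\rangle(1-\cos\theta),$$
where the centers are measured from the target and $\delta$ refers to this end. Stability forces $\delta>0$. So both end disks lie in the row that is strictly nearer to the target. The file therefore has an odd number of disks, and $\kappa$ is odd.

Use the coordinate $h$ that equals $0$ on the longer row and $1$ on the shorter one. Since the target is the centroid,
$$n\delta=\sum_{i=1}^n(1-2h_i)=1-\sum_{\text{additional }i}(2h_i-1).$$
Formulas (5) hold for $j\le n/4-O(1)$, so (9) applies. We conclude that
$$\Big|\sum_{\text{additional }i}(2h_i-1)\Big|\le1+o(1). \tag{10}$$

Each additional disk has $|2h_i-1|\ge3$. If $\kappa\le5$, then one side of the file has $k\le2$ additional disks and the other has at least $k+1$. The smaller group is one-sided, so at least $2k$ contacts meet it. Each of its disks touches at most two disks of the file. Hence, if $k\ge1$, one of them touches two disks of the file. If $k=2$, the other touches a disk of the file and at least one more disk.

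A point at distance one from two points of the unit triangular lattice belongs to that lattice. So these $k$ disks lie in the lattice row adjacent to the file and have $|2h_i-1|=3$. The left side of (10) is then at least $3(k+1)-3k=3$, a contradiction.

### C. Seven additional disks suffice

Let $n=2m+8$, and write $m=b+\sigma$ with $b$ even and $\sigma\in\{0,1\}$. To the double file $z_0,\dots,z_{2m}$ add the seven disks in the table: a row of four below it and a triangle of three above it. Place the centroid at the target. Then
$$\alpha=\frac{m+3}{n},\qquad\delta=\frac2n,\qquad\beta=b+\sigma+O(1/n).$$
The configuration is infinitesimally rigid, because each added disk rests on two earlier ones. It has $\Phi\ge F(n-7)$. By Proposition 3.2, it remains to find a positive stress.

For each added disk, the table gives four times the stress on its two contacts directed toward the file and on its horizontal contact to the right.

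| Disk $(s-b,\,h)$ | Left contact | Right contact | Horizontal contact |
|---|---|---|---|
| $(-3,-1)$ | $1$ | $5$ | $4+2\sigma$ |
| $(-1,-1)$ | $3-2\sigma$ | $3+2\sigma$ | $6+2\sigma$ |
| $(1,-1)$ | $3-2\sigma$ | $3+2\sigma$ | $4+2\sigma$ |
| $(3,-1)$ | $5-4\sigma$ | $1+4\sigma$ | none |
| $(0,2)$ | $12-4\sigma$ | $1+2\sigma$ | $2$ |
| $(2,2)$ | $5-2\sigma$ | $4+4\sigma$ | none |
| $(1,3)$ | $7-2\sigma$ | $3+2\sigma$ | none |

All entries are positive. Substitution shows that they solve (1) at the seven disks when $(\beta,\alpha)=(b+\sigma,1/2)$. The two contacts of each disk toward the file are independent. Correcting their stresses by $O(1/n)$, starting at $(1,3)$, therefore solves these equations for the true centroid.

The loads that remain on the file have zero resultant and zero moment. Since the file is infinitesimally rigid, real numbers $d_s,g_s$ balance them. We check their signs.

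For $s\le b-5$, formulas (5) give $d_{2j-1}=2j/n$ and $d_{2j}=(m+3-2j)/n$, which lie in $(0,1)$ on all these contacts. The same computation from the other end covers $s\ge b+4$.

For $b-4\le s\le b+4$ we have $d_{s-1}+d_s=\frac12+w_s+O(1/n)$, where $w_s$ is the sum of the tabulated stresses acting on $z_s$:
$$4(w_{b-4},\dots,w_{b+4})=(1,\ 0,\ 8-2\sigma,\ 12-4\sigma,\ 6,\ 6,\ 8-2\sigma,\ 4+4\sigma,\ 1+4\sigma).$$
Starting from $d_{b-5}=\frac12+O(1/n)$, we get, up to $O(1/n)$,
$$4(d_{b-4},\dots,d_{b+3})=(1,\ 1,\ 9-2\sigma,\ 5-2\sigma,\ 3+2\sigma,\ 5-2\sigma,\ 5,\ 1+4\sigma).$$
So all $d_s$ are positive for large $n$.

By (4), the increments $g_s-g_{s-2}$ are positive for $s\le b-5$, and in each row their sum has order $n^2$. The increments for $|s-b|\le4$ are bounded. Hence $g_s>0$ for $0\le s\le b+4$. The same argument from the other end covers the remaining row contacts.

The configuration is therefore stable, and $W(n)\ge F(n-7)$. This completes the proof of Theorem 4.3. ∎

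## VII. Concluding Remarks

For large fleets of equal vessels with free headings, we have found the worst locally optimal value of the gathering problem, exactly for odd $n$ and up to an additive constant for even $n$. Asymptotically it is one quarter of the worst value allowed by first-order stationarity at the endpoint. It is not monotone in $n$: adding one vessel to a large odd fleet lowers $W(n)$ by $(3/8+o(1))n^2$.

The proof of Theorem 4.2 uses compactness and gives no explicit threshold for $n$. We do not know whether the formula for odd fleets holds for all odd $n\ge3$, and we have not determined the bounded term for even fleets. If the headings are fixed, (H1) fails. Any process reaching one of the formations constructed in Section VI is still a local minimizer, but our upper estimates for local minimizers are not proved in that setting.
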